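# Significance of Function Values in First-Order Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian Optimization (BO) of a function $f\sim\mathcal{GP}(0,K)$ on $[0,1]^d$ when each of the $n$ queries returns a noisy gradient, but at most $m$ of them return a noisy function value. We ask how many values a first-order optimizer needs. With no values, we show that the optimal expected cumulative regret is $(\Lambda+o(1))\,n^{1/3}$, and we identify the constant $\Lambda\in(0,\infty)$. It is the value of Chernoff's sequential sign test, multiplied by an integral involving the Agmon distance between two tied maxima of $f$. We then find the exact limit of the normalized regret whenever $m/n^{2/3}$ converges. Any $o(n^{2/3})$ values leave even the leading constant unchanged, and the regret is $o(n^{1/3})$ if and only if $m/n^{2/3}\to\infty$. The results hold in every dimension, for the squared exponential kernel and for all Matérn kernels of smoothness greater than $2$. No set of sample paths is excluded from the expectation.

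## 1 Introduction

An agent wishes to maximize a function $f:\mathcal X=[0,1]^d\to\mathbb R$ drawn from a known zero-mean Gaussian Process (GP). Its strategy $\mathcal A$ chooses $x_1,\dots,x_n$ adaptively and incurs the cumulative regret

$$\mathcal R_n(\mathcal A,f)=\sum_{t=1}^n\big(\max f-f(x_t)\big).\tag{1}$$

Shekhar and Javidi (2021) asked what is gained when noisy gradients are added to noisy values. They proposed a two-phase algorithm for this First-Order-Oracle (`FOO`). On an event where $f$ has an interior maximum separated by a fixed gap from all other local maxima, they bound its regret by $\mathcal O(d\log^2n)$. Their algorithm needs values only in its short first phase, after which it performs gradient ascent. This suggests the converse question: *once gradients are available, what are the function values worth, and how many are needed?*

Gradients locate each local maximum cheaply. To compare two of them, however, the agent must integrate the gradient across the valley in between, where every query is costly. A height difference $u$ costs about $u^{-2}$ to resolve and $nu$ to ignore. These costs balance at $u\approx n^{-1/3}$, so an event of probability about $n^{-1/3}$ should carry regret about $n^{2/3}$. We prove that this event determines the optimal expected regret, including its constant.

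### 1.1 Overview of Results

Let $\mathcal R^*(n,m)$ be the least expected regret achievable with $n$ noisy gradients and at most $m$ noisy values. We show that

$$\frac{m}{n^{2/3}}\to\beta\in[0,\infty)\quad\Longrightarrow\quad\frac{\mathcal R^*(n,m)}{n^{1/3}}\to\Lambda(\beta)\in(0,\infty),\tag{2}$$

where $\Lambda$ is given by (3).

- In Sec. 3 we prove the lower bound (Theorem 1). Near a function with two tied maxima, we perturb $f$ in the direction that is most expensive to detect. Any BO strategy then yields a sequential test for the sign of a Brownian drift.
- In Sec. 4 we attain this bound with an algorithm, `AlgSweep` (Theorem 2). When two distant candidates remain, it repeatedly integrates the gradient along an estimated Agmon geodesic between them. Corollary 1 gives the threshold $m\asymp n^{2/3}$.

### 1.2 Background

**Regret in BO.** With values only, Scarlett (2018) proved bounds of $\Omega(\sqrt n)$ and $\mathcal O(\sqrt{n\log n})$ in one dimension, under sample path regularity. Iwazaki (2025) obtained $\tilde{\mathcal O}(\sqrt n)$ with high probability for GP-UCB with smooth kernels. He notes that these upper bounds do not yield bounds on expected regret, because the dependence of the path constants on the confidence level is unknown. Wang et al. (2022) determined the expected regret for Brownian motion up to logarithms. We know of no earlier regret bound for global BO from gradients alone, and of no exact leading constant for the optimal regret of noisy BO with these kernels.

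**Derivatives.** Wu et al. (2017) proved consistency of a derivative-based knowledge gradient method, and Wu et al. (2023) studied the convergence of local BO to stationary points. Separate budgets for values and gradients have been considered in noiseless convex optimization (arXiv:2612.38130). The closest work is Shekhar and Javidi (2021), whose gap assumption removes the functions responsible for (2). Our proofs do not use their theorems.

**Borrowed ideas.** That Bayes regret is governed by an integral over ties goes back to Lai (1987), for finitely many arms. The sign test and its cube-root scaling are due to Chernoff (1961, 1965). The distance we use is that of Agmon (1982). The duality between our paths and perturbations is of the kind introduced by Elfving (1952) in optimal design. Elimination and reduction to testing appear in Scarlett (2018). Studying a maximizer through the convex function $t\mapsto\max(f+th)$ is also a known device (see Pimentel, 2014).

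## 2 Preliminaries

### 2.1 Notations

For $g\in C^2(\mathcal X)$, put

$$V_g=\max g-g,\qquad L(g)=1+\sup_{\mathcal X}\big(|g|+\|\nabla g\|+\|\nabla^2g\|\big).$$

We abbreviate $V=V_f$, $L=L(f)$ and $S(\epsilon)=\{x:V(x)\le\epsilon\}$. The closed ball in $\mathcal X$ is $B(x,r)$, and $\mathcal H$ is the RKHS of $K$.

Maxima may lie on the boundary, so we work face by face. Let $I(x)=\{i:0<x_i<1\}$. We write $\nabla_Tg(x)$ and $\nabla_T^2g(x)$ for the gradient and Hessian in the coordinates $I(x)$. A point is *critical* if $\nabla_Tg(x)=0$; every local maximum is critical. Let $\pi$ be the sum of the Lebesgue measures on the open faces of $\mathcal X$, including the interior, with unit mass at each vertex.

Constants $c,C>0$ may change from line to line. They depend only on $K,d,\sigma$ and their subscripts.

### 2.2 Definitions

**Definition 1 (`FOO`$(m)$).** A query at $x$ returns $\nabla f(x)+N(0,\sigma^2I_d)$, where $\sigma>0$. In at most $m$ rounds, chosen adaptively, the agent also receives $f(x)+N(0,\sigma^2)$. All noises are independent. We set $\mathcal R^*(n,m)=\inf_{\mathcal A}\mathbb E[\mathcal R_n(\mathcal A,f)]$, over randomized strategies that know $K,\sigma,n,m$.

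**Definition 2 (Agmon distance).** Let $A_g(a,b)=\inf_\gamma\int_0^1\sqrt{V_g(\gamma)}\,\|\gamma'\|\,dt$, over Lipschitz paths in $\mathcal X$ joining $a$ and $b$.

**Definition 3 (Sign test).** Let $X$ be a Brownian motion with drift $\theta$ and unit variance. A test consists of a stopping time $\tau$ and a guess for the sign of $\theta$ made at time $\tau$, both possibly randomized. Write $\mathrm{err}(\theta)$ for its error probability. When the first $s\ge0$ units of time are free, its risk is

$$\psi_s(\theta)=\mathbb E_\theta(\tau-s)_++|\theta|\,\mathrm{err}(\theta).$$

Define $\kappa(s)=\inf\int_{\mathbb R}\psi_s\,d\theta$ and $\kappa_M(s)=\inf\int_{-M}^M\psi_s\,d\theta$, with infima over all tests.

An observation $N(\lambda\theta,v)$, multiplied by $\lambda/v$, has the law of an increment of $X$ over a duration $\lambda^2/v$. The path within that increment can be filled in by an independent Brownian bridge. We call this two-way correspondence the *Brownian embedding at scale $\lambda$*.

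**Definition 4 (Tie measure).** For $a\ne b$, let $p_{ab}(u)$ be the density of $(\nabla_Tf(a),\nabla_Tf(b),f(a)-f(b))$ at $(0,0,u)$. Let $g_{ab}$ be $f$ conditioned on this vector being zero. Put $J_{ab}(g)=|\det\nabla_T^2g(a)\det\nabla_T^2g(b)|$, with empty determinants equal to $1$. The tie measure on triples $(a,b,g)$ with $a\neq b$ is

$$\nu(da,db,dg)=p_{ab}(0)\,J_{ab}(g)\,\mathbf 1\{g(a)=\max g\}\;\mathbb P(g_{ab}\in dg)\,\pi(da)\,\pi(db).$$

The constant in (2) is

$$\Lambda(\beta)=\frac12\int\Phi_\beta\big(A_g(a,b)\big)\,d\nu,\qquad\Phi_\beta(A)=(\sigma A)^{4/3}\,\kappa\!\left(\frac{\beta(\sigma A)^{4/3}}{4\sigma^2}\right).\tag{3}$$

### 2.3 Assumptions

**Assumption 1.** *The kernel is stationary, its sample paths are almost surely $C^2$, and its spectral measure dominates a positive multiple of Lebesgue measure near the origin.*

This covers the squared exponential and rational quadratic kernels, and Matérn kernels of smoothness greater than $2$. It is in force throughout.

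We use three standard facts (Bogachev, 1998).

- *Fernique:* $L$ has a Gaussian tail.
- *Slicing:* for $0\ne h\in\mathcal H$, we can write $f=g+Zh$ with $Z\sim N(0,\|h\|_{\mathcal H}^{-2})$ independent of $g$.
- *Cameron–Martin:* $\mathcal H$ embeds continuously in $C^2$. For $h\in\mathcal H$ there is a Gaussian variable $Z_h$ such that $\mathbb EF(f+uh)=\mathbb E[F(f)e^{uZ_h-u^2\|h\|_{\mathcal H}^2/2}]$ for all $u$ and Borel $F\ge0$.

The last two also apply to $g_{ab}$, provided $\nabla_Th(a)=\nabla_Th(b)=0$ and $h(a)=h(b)$.

**Claim 1.** *There is a smooth $w>0$ on $\mathcal X$ such that $wp\in\mathcal H$ for every polynomial $p$. Consider at most three points, pairwise at least $\rho\in(0,1]$ apart. Any vector $y$ of values and gradients at these points is attained by some $h$ with $\|h\|_{\mathcal H}\le C\rho^{-C}\|y\|$. The covariance matrix $\Sigma$ of the values and gradients of $f$ at these points has least eigenvalue at least $c\rho^C$.*

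*Proof.* Take an even smooth bump $\chi\ge0$, supported in a ball of radius less than $d^{-1/2}$ on which the spectral bound holds. Its Fourier transform $w$ is positive on $\mathcal X$. Each $wp$ is the Fourier transform of a bounded function supported in that ball, so it lies in $\mathcal H$.

For points $z_i$, put $q_i=\prod_{j\ne i}\|x-z_j\|^2$. Then $h=w\sum_iq_il_i$ interpolates $y$ for suitable affine functions $l_i$. Their coefficients are at most $C\rho^{-C}\|y\|$, because $q_i(z_i)\ge\rho^4$. The reproducing property gives $\|y\|^2\le\|h\|_{\mathcal H}(y^\top\Sigma y)^{1/2}$, which proves the last assertion. □

Thus Definition 4 makes sense. Conditioning on $(0,0,u)$ instead of zero gives $g_{ab}+ue_{ab}$, where the regression function $e_{ab}\in\mathcal H$ is critical at $a,b$ and satisfies $e_{ab}(a)-e_{ab}(b)=1$. The weighted Kac–Rice formula states that, for Borel $F\ge0$,

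$$\mathbb E\sum_{(a,b)}F(a,b,f)=\iint\!\int_{\mathbb R}p_{ab}(u)\,\mathbb E\big[J_{ab}(g_{ab}+ue_{ab})F(a,b,g_{ab}+ue_{ab})\big]\,du\,\pi(da)\pi(db).\tag{4}$$

The sum runs over ordered pairs of distinct critical points. This is Azaïs and Wschebor (2009, Theorems 6.2 and 6.4), applied to the field $(\nabla_Tf(a),\nabla_Tf(b))$ on each product of open faces, off the diagonal. Those theorems require a $C^1$ Gaussian field with nondegenerate marginals and almost surely no degenerate zero. The last condition follows from the others by Armentano et al. (2023, Proposition 2.1). Both sides of (4) are measures, so the identity extends from continuous to Borel weights.

Call $(a,b,g)$ a *regular tie* if $a,b$ are the only maximizers of $g$, $J_{ab}(g)>0$, and $\partial_ig(x)\ne0$ whenever $x\in\{a,b\}$ and $i\notin I(x)$.

**Claim 2.** *The measure $\nu$ is nonzero and is concentrated on regular ties. At a regular tie, $V_g(x)\ge c_g\,\mathrm{dist}(x,\{a,b\})^2$, and hence $A_g(a,b)>0$. Moreover, if $\tilde g$ is close enough to $g$ in $C^2$ and is critical at $a,b$, then all its other critical points are lower than both.*

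*Proof.* By Claim 1, the non-tangential derivatives of $g_{ab}$ at $a,b$ are almost surely nonzero. Slice $g_{ab}$ along $h=w\|x-a\|^2\|x-b\|^2$. For rational $r>0$, the maximum of $g_{ab}-g_{ab}(a)$ over $\{\mathrm{dist}(x,\{a,b\})\ge r\}$ is strictly increasing in $Z$, so it is almost surely nonzero. This excludes a third maximizer. For interior $a,b$, every sufficiently negative $Z$ produces a regular tie, so $\nu\ne0$.

Near each maximizer of a regular tie, $g$ is strongly concave along the face and has strictly negative inward derivatives. This gives quadratic growth. Both properties persist for $\tilde g$ and exclude other critical points near $a,b$. Elsewhere $V_g$ is bounded below. □

The facts we need about the sign test are proved in Appendix C.

**Claim 3.** *(a) $\kappa_M\to\kappa$ uniformly as $M\to\infty$, and $\kappa$ is continuous. For $s>0$, we have $0<\kappa(s)<\kappa(0)<\infty$ and $\kappa(s)\le1/(2s)$.*

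*(b) For every $\eta>0$ there are tests $(\mathsf T_s)_{s\ge0}$ with $(\tau-s)_+\le C_\eta$ whose risks $\psi(s,\theta)$, with free time $s$, are jointly continuous, even in $\theta$, and satisfy*

$$\int\psi(s,\theta)\,d\theta\le\kappa(s)+\eta,\qquad\psi(s,\theta)\le C_\eta(1+|\theta|)^{-3/2}.$$

## 3 Lower Bound on Regret with FOO(m)

Fix any sequence of strategies with $m/n^{2/3}\to\beta<\infty$. Let $\bar{\mathcal R}_n(g)$ be their expected regret on a deterministic objective $g$. We first consider a one-parameter family of objectives.

**Proposition 1.** *Let $(a,b,g)$ be a regular tie and $\alpha,\eta>0$. Suppose $h\in C^2$ satisfies*

$$h(a)=-h(b)=\tfrac12,\qquad|h|\le\tfrac{1+\eta}2,\qquad\alpha\|\nabla h\|\le\sqrt{V_g}.\tag{5}$$

*Then*

$$\liminf_{n\to\infty}\;n^{-1/3}\int_{|u|\le n^{-1/4}}\bar{\mathcal R}_n(g+uh)\,du\;\ge\;\Phi_{(1+\eta)^2\beta}(\alpha).$$

The last condition in (5) bounds the information in a gradient query by a multiple of its regret. Integrating it along a path forces $\alpha\le A_g(a,b)$. This limit can be approached within $\mathcal H$.

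**Lemma 1.** *For $a\ne b$ there is a sequence $h_1,h_2,\ldots\in\mathcal H$ with the following property. For every regular tie $(a,b,g)$ and $\eta\in(0,1)$, some $h_i$ satisfies (5) with $\alpha=(1-\eta)A_g(a,b)$.*

**Theorem 1.** *If $m/n^{2/3}\to\beta<\infty$, then $\liminf n^{-1/3}\mathcal R^*(n,m)\ge\Lambda(\beta)$.*

*Proof Outline of Theorem 1.* We use (4) to condition on the two highest critical points. We then group the tied functions according to which $h_i$ suits them. The Cameron–Martin formula replaces the direction $e_{ab}$ by $h_i$ at no asymptotic cost, and Proposition 1 applies on each resulting line. Appendix A contains the full proofs.

**Remark 1.** The proof can be restricted to pairs $a,b$ in any interior ball. An $\Omega(n^{1/3})$ lower bound therefore persists if the maximizer is known to lie away from the boundary.

## 4 Matching Upper Bound on Regret

### 4.1 Algorithm with FOO(m) access

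Put $\ell=\log n$, $\omega=\exp(\ell^{1/2})$ and $\rho=\exp(-\ell^{2/3})$. Each term of the list $\ell,\ \omega,\ 1/\rho,\ n$ eventually exceeds every fixed power of the preceding term. Define

$$\delta_k=2^{-k},\qquad\epsilon_k=\ell\delta_k^2,\qquad G_k=\mathcal X\cap\delta_k\mathbb Z^d.$$

Let $k_0,k_1,k_2$ be the least nonnegative integers with

$$\delta_{k_0}\le\omega^{-4},\qquad\delta_{k_1}^2\le\omega n^{-1/3},\qquad\delta_{k_2}^2\le\omega^{-4}n^{-1/3}.$$

To *commit* to a point is to query it in all remaining rounds. The algorithm halts whenever its $n$ queries are exhausted.

**Algorithm 1: `AlgSweep`.** Input: $n,m,\sigma$ and $\eta>0$.

*Phase 1: Elimination.* Set $\mathcal Z_0=G_0$. For $k=0,1,\dots$, let $N_k=|\mathcal Z_k|$ and $D_k=\max(\operatorname{diam}\mathcal Z_k,\delta_k)$, and do the following.

1. Go to Phase 2 if $k=k_1$, $\operatorname{diam}\mathcal Z_k>1/\omega$, and no three points of $\mathcal Z_k$ are pairwise at least $\rho$ apart.
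2. If $N_kD_k^4\delta_k^{-4}>n\delta_k^2$, commit to any point of $\mathcal Z_k$.
3. Otherwise compute $\hat f=$ `Compare`$(\mathcal Z_k,\epsilon_k)$ and retain the points with $\hat f\ge\max\hat f-3\epsilon_k$. Let $\mathcal Z_{k+1}$ consist of all midpoints $(z+z')/2$ of retained points with $\|z-z'\|_\infty\le\delta_k$, allowing $z=z'$.

*Phase 2: Deciding between two maxima.*

4. Let $z_+,z_-$ be a farthest pair in $\mathcal Z_{k_1}$. Let $P_\pm$ consist of the points of $G_{k_2}$ within sup-distance $\delta_{k_1}$ of $\mathcal Z_{k_1}\cap B(z_\pm,\rho)$. Let $\hat x_\pm$ maximize the output of `Compare`$(P_\pm,\epsilon_{k_2})$.
5. Interpolate the output of `Compare`$(G_{k_0},\omega^{-3})$ multilinearly to a function $\hat f$. Set $W=\max\hat f-\hat f+5\omega^{-3}$.
6. With $\bar n=\lceil\sqrt n\rceil$, choose a chain $\hat x_-=y_0,y_1,\dots,y_{\bar n}=\hat x_+$ in $\mathcal X$ that minimizes
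$$\hat A^2=Q\,\Gamma,\qquad Q=\sum_{j<\bar n}\|y_{j+1}-y_j\|^2,\qquad\Gamma=\sum_{j<\bar n}W(y_j).$$
A *sweep* queries each $y_j$, $j<\bar n$, and sums the inner products of the responses with $y_{j+1}-y_j$. Its output is $N(\mu,\sigma^2Q)$, where $\mu=\sum_j\langle\nabla f(y_j),y_{j+1}-y_j\rangle$.
7. Set $\lambda=(\sigma^2\hat A^2/n)^{1/3}$ and $s=\lambda^2\lfloor m/2\rfloor/(2\sigma^2)$. Read $\lfloor m/2\rfloor$ values at each of $\hat x_\pm$. Under the Brownian embedding at scale $\lambda$, the average at $\hat x_+$ minus the average at $\hat x_-$ supplies a path on $[0,s]$. Extend the path by sweeps until the test $\mathsf T_s$ of Claim 3 stops. Commit to $\hat x_+$ or $\hat x_-$ according to its guess.

**Algorithm 2: `Compare`$(\mathcal Z,\epsilon)$.** Fix $z_0\in\mathcal Z$. For each $z\in\mathcal Z\setminus\{z_0\}$, query $\lceil\ell^4(\operatorname{diam}\mathcal Z)^2/\epsilon^2\rceil$ independent uniform points of the segment $[z_0,z]$. Let $\hat f(z)$ be the average inner product of the responses with $z-z_0$, and let $\hat f(z_0)=0$.

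### 4.2 Regret Bound for AlgSweep

**Theorem 2.** *We have $\Lambda(0)<\infty$. If $m/n^{2/3}\to\beta<\infty$, then `AlgSweep` satisfies*

$$\limsup_{n\to\infty}n^{-1/3}\,\mathbb E[\mathcal R_n]\le\Lambda(\beta)+\eta\,\Lambda(0)/\kappa(0).$$

**Corollary 1.** *Statement (2) holds. In particular, with gradients alone,*

$$\mathcal R^*(n,0)\sim\frac{\kappa(0)}2\,\sigma^{4/3}\,n^{1/3}\int A_g(a,b)^{4/3}\,d\nu.$$

*For any sequence $m=m_n$, the ratio $\mathcal R^*(n,m)/\mathcal R^*(n,0)$ tends to $1$ if and only if $m/n^{2/3}\to0$. It tends to $0$ if and only if $m/n^{2/3}\to\infty$.*

*Proof.* Combine the two theorems and let $\eta\to0$. Claims 2 and 3 give $0<\Lambda(\beta)<\Lambda(0)$ for $\beta>0$. Dominated convergence gives $\Lambda(\beta)\to0$ as $\beta\to\infty$. The equivalences follow because $\mathcal R^*$ is nonincreasing in $m$. □

### 4.3 Proof Outline for Theorem 2

From now on $n$ is large. The first lemma takes the place of the usual assumption of a gap between local maxima.

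**Lemma 2.** *Let $B_k=G_k\cap S(28\epsilon_k)$ if $dL\le\ell$, and $B_k=\emptyset$ otherwise. For all $k\ge0$ and $\epsilon,r>0$:*

*(a) $\mathbb E[L;\ \operatorname{diam}S(\epsilon)\ge r]\le C\epsilon/r^2$.*

*(b) $\mathbb E|B_k|\le\ell^C$ and $\mathbb E[|B_k|;\ \operatorname{diam}B_k\ge r]\le\ell^C\delta_k^2/r^2$.*

*(c) The probability that $B_k$ has three points pairwise at least $\rho$ apart is at most $\ell^C\rho^{-C}\delta_k^4$.*

We analyze a virtual run in which exploration is never cut short and commitment lasts $n$ rounds. Its regret dominates that of the real run. Let $\Omega$ be the event that $dL\le\ell$ and every call to `Compare` estimates all the differences $f(z)-f(z_0)$ within its tolerance $\epsilon$. Let $\mathcal E$ be the event that $\Omega$ holds and Phase 2 is entered.

**Lemma 3.** *The real regret on $\Omega^c$ and the regret of Phase 1 on $\Omega$ both have expectation $o(n^{1/3})$. Also,*

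$$\mathbb P(\mathcal E)\le\mathbb E[N_{k_1};\mathcal E]\le\ell^C\omega^3n^{-1/3}.\tag{6}$$

**Lemma 4.** *With $H_n=n^{1/3}\lambda\,\psi(s,\mu/\lambda)\mathbf 1_{\mathcal E}$, we have $n^{-1/3}\mathbb E[\mathcal R_n]\le n^{1/3}\mathbb E[H_n]+o(1)$.*

Put $\hat D=\|\hat x_+-\hat x_-\|$ and

$$\mathcal E_M=\mathcal E\cap\{L\le M,\ \hat D\ge1/M,\ |\mu|\le Mn^{-1/3}\}.$$

**Lemma 5.** *The sequence $n^{1/3}\mathbb E[H_n]$ is bounded, and $\lim_{M\to\infty}\limsup_nn^{1/3}\mathbb E[H_n;\mathcal E_M^c]=0$.*

**Lemma 6.** *For every $M$, $\ \limsup_nn^{1/3}\mathbb E[H_n;\mathcal E_M]\le\Lambda(\beta)+\eta\Lambda(0)/\kappa(0)$.*

These lemmas are proved in Appendix B. Lemmas 4 and 5 give $\mathcal R^*(n,0)=\mathcal O(n^{1/3})$, so Theorem 1 forces $\Lambda(0)<\infty$. Lemmas 4–6 then give Theorem 2.

**Remark 2.** By Lemma 2(b) and Markov's inequality, with probability $1-o(1)$ every level has $N_k\le\ell^C$ and $D_k\le\ell^C\delta_k$. In that case `AlgSweep` reads no values, and (11) below shows that its regret is polylogarithmic. The polynomial cost of missing values comes entirely from rare objectives.

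## 5 Conclusion and Future Work

We determined the optimal expected regret of first-order BO, including its constant, for every budget of $\mathcal O(n^{2/3})$ noisy values. Gradients alone give order $n^{1/3}$, and values begin to matter when their number reaches order $n^{2/3}$.

Three questions remain outside our analysis. *First*, for $m\gg n^{2/3}$ we show only that the regret is $o(n^{1/3})$. *Second*, our proofs need two derivatives, although the oracle needs only one. *Finally*, the parameters of `AlgSweep` are chosen for asymptotic analysis, and we do not know whether a standard acquisition function attains $\Lambda$.

## A Proof of Theorem 1

### A.1 Proof of Proposition 1

Put $\lambda=(\sigma^2\alpha^2/n)^{1/3}$ and $u=\lambda\theta$. Given $g$ and $h$, a gradient response at $x$ is equivalent to an observation $N(u,\sigma^2/\|\nabla h(x)\|^2)$ together with independent noise. A value response is equivalent to $N(u,\sigma^2/h(x)^2)$. An infinite variance means that the response is pure noise.

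The Brownian embedding therefore lets us simulate the whole strategy from $X$. By (5), the simulation ends at a stopping time

$$\tau\le\frac{\lambda^2}{\sigma^2\alpha^2}\sum_tV_g(x_t)+s_n,\qquad s_n=\frac{(1+\eta)^2\lambda^2m}{4\sigma^2}.$$

Hence $\sum_tV_g(x_t)\ge n\lambda(\tau-s_n)_+$.

Label a point $+$ if it is closer to $a$ than to $b$, and $-$ otherwise. Let the test guess the label of a uniformly chosen query. By (5), $\nabla h$ vanishes at $a$ and $b$. Taylor's theorem and Claim 2 show that $h(x)$ is within $C_{g,h}V_g(x)$ of $\pm\frac12$, according to the label of $x$. Comparing $x$ with $a$ when $u>0$, and with $b$ when $u<0$, gives

$$V_{g+uh}(x)\ge(1-C_{g,h}|u|)V_g(x)+|u|\,\mathbf 1\{\text{the label of }x\text{ is not }\operatorname{sgn}u\}.$$

For $|u|\le n^{-1/4}$, it follows that $\bar{\mathcal R}_n(g+uh)\ge(1-o(1))\,n\lambda\,\psi_{s_n}(u/\lambda)$. The integral over $u$ is thus at least $(1-o(1))\,n\lambda^2\kappa_{M_n}(s_n)$, where $M_n=n^{-1/4}/\lambda\to\infty$. Finally,

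$$n\lambda^2=n^{1/3}(\sigma\alpha)^{4/3},\qquad s_n\to\frac{(1+\eta)^2\beta(\sigma\alpha)^{4/3}}{4\sigma^2},$$

so Claim 3(a) completes the proof. □

### A.2 Proof of Lemma 1

Let $\mathcal H_{ab}$ be the set of $h\in\mathcal H$ with $h(a)=-h(b)=\frac12$ and $\nabla h(a)=\nabla h(b)=0$. Choose $(h_i)$ dense in $\mathcal H_{ab}$ for the $C^2$ norm.

Fix a regular tie and write $A=A_g(a,b)$. The function $x\mapsto A_g(b,x)$ changes between $x$ and $y$ by at most $\|x-y\|\max_{[x,y]}\sqrt{V_g}$. Clip it to $[\zeta,A-\zeta]$ and rescale this interval to $[-\frac12,\frac12]$. Extend the result to $\mathbb R^d$ by projection onto the cube, and mollify.

The clipped function is constant near $a$ and near $b$. Away from these points, $V_g$ is uniformly continuous and bounded below. Choosing first $\zeta$ and then the mollification radius small, we obtain a smooth $\phi$ with

$$|\phi|\le\tfrac12,\quad\phi=\tfrac12\text{ near }a,\quad\phi=-\tfrac12\text{ near }b,\quad(1-\tfrac\eta2)A\|\nabla\phi\|\le\sqrt{V_g}.\tag{7}$$

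Approximate $\phi/w$ by polynomials in $C^2$, multiply by $w$, and correct the values and gradients at $a,b$ using Claim 1. This shows that $\phi$ lies in the $C^2$ closure of $\mathcal H_{ab}$. By Claim 2,

$$\|\nabla(h_i-\phi)(x)\|\le\|h_i-\phi\|_{C^2}\,\mathrm{dist}(x,\{a,b\})\le C_g\|h_i-\phi\|_{C^2}\sqrt{V_g(x)}.$$

Any $h_i$ close enough to $\phi$ therefore satisfies (5). □

### A.3 Completing the proof

Let $\mathcal T$ be the set of $(a,b,g)$ for which all critical points other than $a,b$ are lower than both. For a given $f$, at most two ordered critical pairs belong to $\mathcal T$. Put $F_n=J_{ab}\mathbf 1_{\mathcal T}\bar{\mathcal R}_n$. Then (4) gives

$$\mathbb E[\mathcal R_n]\ge\frac12\iint I_n(a,b)\,\pi(da)\pi(db),\qquad I_n(a,b)=\int p_{ab}(u)\,\mathbb EF_n(g_{ab}+ue_{ab})\,du.$$

Fix $a,b,\eta$. Partition the regular ties according to the first index $i$ supplied by Lemma 1. Choose compact subsets $\mathcal K_i\subset C^2$ of finitely many of these parts. For large $n$, the tubes

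$$U_i=\{g+uh_i:g\in\mathcal K_i,\ |u|\le n^{-1/4}\}$$

are disjoint, so $F_n\ge\sum_iF_n\mathbf 1_{U_i}$.

The function $e_{ab}-h_i$ is an admissible Cameron–Martin shift for $g_{ab}$. Applying that formula to the $i$th term gives

$$I_n\ge\sum_i\mathbb E\left[\mathbf 1_{\mathcal K_i}(g_{ab})\int_{|u|\le n^{-1/4}}p_{ab}(u)\,e^{uZ_i-u^2\|e_{ab}-h_i\|_{\mathcal H}^2/2}\,F_n(g_{ab}+uh_i)\,du\right].$$

Fix a realization $g_{ab}\in\mathcal K_i$. Uniformly over this range of $u$, the density tends to $p_{ab}(0)$, the exponential tends to $1$, and the determinant factor tends to $J_{ab}(g_{ab})$. The indicator of $\mathcal T$ eventually equals $1$, by Claim 2. Fatou's lemma and Proposition 1 yield

$$\liminf n^{-1/3}I_n\ge p_{ab}(0)\,\mathbb E\Big[\mathbf 1_{\bigcup\mathcal K_i}(g_{ab})\,J_{ab}(g_{ab})\,\Phi_{(1+\eta)^2\beta}\big((1-\eta)A_{g_{ab}}(a,b)\big)\Big].$$

By inner regularity, we may let the compact sets exhaust the regular ties up to a null set. Next let $\eta\to0$, using Fatou's lemma and the continuity of $\kappa$. A last application of Fatou's lemma, in $(a,b)$, proves Theorem 1. □

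## B Details of Proof of Theorem 2

We use two consequences of Taylor's theorem. First,

$$V(x)\le\max_{\mathcal Z}V+\tfrac L2(\operatorname{diam}\mathcal Z)^2\qquad\text{for }x\in\operatorname{conv}\mathcal Z.\tag{8}$$

Second, obtain $[x]_k\in G_k$ by rounding $x_i$ up when $\partial_if(x)\ge0$ and down otherwise. If $dL\le\ell$, then

$$V([x]_k)\le V(x)+\epsilon_k/2.\tag{9}$$

### B.1 Proof of Lemma 2

(a) Suppose $\operatorname{diam}S(\epsilon)\ge r$. Since $x_i=(wx_i)/w$, one of the functions $h\in\{w,wx_1,\dots,wx_d\}$ oscillates by at least $cr$ on $S(\epsilon)$. It suffices to treat each such $h$ separately.

Slice $f=g+Zh$. The function $\Theta(t)=\max(g+th)$ is convex and $\|h\|_\infty$-Lipschitz. Put $v=4\epsilon/(cr)$. If the oscillation event holds at $Z=t$, evaluating at the two near-maximizers gives

$$\Theta(t+v)+\Theta(t-v)-2\Theta(t)\ge vcr-2\epsilon=2\epsilon.$$

The left side is always nonnegative, and its integral over $t$ is at most $2v^2\|h\|_\infty$. These values of $t$ therefore have Lebesgue measure at most $C\epsilon/r^2$. The product of $L(g+th)$ with the density of $Z$ is at most $CL(g)$, which is integrable. This proves (a).

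(b) Let $z\in B_k$ and $i\in I(z)$. Both grid neighbours of $z$ in direction $i$ lie in $\mathcal X$. Taylor's theorem and $V\ge0$ give $|\partial_if(z)|\le29\ell\delta_k$. Let $E_z$ be the event that these inequalities hold for all $i\in I(z)$. Claim 1 gives $\mathbb P(E_z)\le(C\ell\delta_k)^{|I(z)|}$. The first bound follows from $\sum_{z\in G_k}\delta_k^{|I(z)|}\le3^d$.

If also $\operatorname{diam}B_k\ge r$, then

$$\Big|\max_{\|y-z\|\ge r/2}f(y)-f(z)\Big|\le28\epsilon_k.$$

Slice along $h=w\|x-z\|^2$, whose norm is bounded uniformly in $z$. The event $E_z$ does not depend on $Z$. The expression inside the absolute value increases in $Z$ at rate at least $cr^2$. The displayed event thus has conditional probability at most $C\epsilon_k/r^2$. Summing over $z$ gives the second bound.

(c) A separated triple in $B_k$ satisfies $E_{z_1},E_{z_2},E_{z_3}$ and $|f(z_j)-f(z_1)|\le28\epsilon_k$ for $j=2,3$. By Claim 1, this has probability at most $C\rho^{-C}\epsilon_k^2\prod_j(C\ell\delta_k)^{|I(z_j)|}$. Sum over triples. □

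### B.2 Proof of Lemma 3

Since $D_k\ge\delta_k$, Step 2 ends Phase 1 by the time $\delta_k^2<1/n$. There are thus $\mathcal O(\ell)$ levels and polynomially many estimates.

Each summand in `Compare` is unbiased and sub-Gaussian, with variance proxy $(L^2+\sigma^2)(\operatorname{diam}\mathcal Z)^2$. When $dL\le\ell$, an estimate fails with conditional probability at most $2e^{-\ell^2/4}$. With Fernique's theorem, this gives $\mathbb P(\Omega^c)\le n^{-4}$. The real regret on $\Omega^c$ has expectation at most $2n\,\mathbb E[L;\Omega^c]=o(1)$.

On $\Omega$, every level reached satisfies

$$G_k\cap S(\epsilon_k)\subset\mathcal Z_k\subset G_k\cap S(28\epsilon_k).\tag{10}$$

This holds at $k=0$ because $V\le2\ell$. Assume it at level $k$. The left set is nonempty by (9). Step 3 retains all of its points, and retains only points of $S(6\epsilon_k)$. By (8), the midpoints lie in $S(7\epsilon_k)=S(28\epsilon_{k+1})$.

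Conversely, any $y\in G_{k+1}\cap S(\epsilon_{k+1})$ is the midpoint of its upward and downward roundings $z,z'\in G_k$. These satisfy

$$V(z)+V(z')\le2V(y)+dL\delta_{k+1}^2\le\epsilon_k.$$

Both are retained, which proves (10).

Step 3 uses at most $2\ell^2N_kD_k^2\delta_k^{-4}$ queries. By (8), each has regret at most $29\ell D_k^2$. Commitment in Step 2 costs at most $28\ell n\delta_k^2$. By the rule in Step 2, the regret $\mathcal R^{(k)}$ at level $k$ satisfies

$$\mathcal R^{(k)}\le58\ell^3\min\big(N_kD_k^4\delta_k^{-4},\ n\delta_k^2\big).\tag{11}$$

For $r=2^j\delta_k\le\sqrt d$ with $j\ge0$, Lemma 2(b) now gives

$$\mathbb E[\mathcal R^{(k)};\Omega,\ r\le D_k<2r]\le\ell^C\min\big(r^2\delta_k^{-2},\,n\delta_k^4r^{-2}\big)\le\ell^C\min\big(\delta_k^{-2},\,n^{1/3}r^{2/3}\big).$$

Here we use the unconditional bound of Lemma 2(b) when $j=0$, and the inequality $\min(x,y)\le x^{2/3}y^{1/3}$. There are $\mathcal O(\ell^2)$ pairs $(k,j)$. Three cases cover Phase 1.

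- Levels $k<k_1$ contribute at most $\ell^Cn^{1/3}/\omega$.
- Suppose $\operatorname{diam}\mathcal Z_{k_1}\le1/\omega$. Diameters never increase, so levels $k\ge k_1$ contribute at most $\ell^Cn^{1/3}\omega^{-2/3}$.
- Suppose $\mathcal Z_{k_1}$ contains a $\rho$-separated triple. This has probability at most $n^{-2/3+o(1)}$ by Lemma 2(c). Levels $k\ge k_1$ then cost at most $n^{2/3+o(1)}$ by (11).

Each contribution is $o(n^{1/3})$. Finally, (6) is Lemma 2(b) with $k=k_1$ and $r=1/\omega$. □

### B.3 Proof of Lemma 4

We work on $\mathcal E$.

**Step 4.** Every point of $\mathcal Z_{k_1}$ is within $\rho$ of $z_+$ or $z_-$. Also $P_\pm\subset B(z_\pm,2\rho)$, so $\hat D\ge1/(2\omega)$. Since $|P_\pm|\le\omega^CN_{k_1}$, this step costs at most $\omega^CN_{k_1}\rho^2n^{2/3}$. By (6), its expected cost is $o(n^{1/3})$.

Let $x_\pm$ be a measurably chosen maximizer of $f$ on $B(z_\pm,2\rho)$. We claim that, for either sign,

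$$V(x_\pm)\le\epsilon_{k_1}/2\ \Longrightarrow\ x_\pm\text{ is critical and }0\le f(x_\pm)-f(\hat x_\pm)\le3\epsilon_{k_2}.\tag{12}$$

Indeed, (9) and (10) give $[x]_{k_1}\in\mathcal Z_{k_1}$ for every $x\in S(\epsilon_{k_1}/2)$. Such an $x$ is within $\rho+\sqrt d\,\delta_{k_1}<2\rho$ of one of $z_\pm$, and $[x]_{k_2}$ belongs to the corresponding $P_\pm$. Thus $x_\pm$ is a local maximum on $\mathcal X$. The bound in (12) follows from (9) and the accuracy of `Compare`.

The same argument shows that one of $x_\pm$ is a global maximizer. Using also $z_\pm\in P_\pm$, we get

$$\min_\pm V(\hat x_\pm)\le3\epsilon_{k_2},\qquad\max_\pm V(\hat x_\pm)\le30\epsilon_{k_1}.\tag{13}$$

**Step 5.** This costs at most $\omega^C$. The interpolant is within $2\omega^{-3}$ of $f$, up to an additive constant. Hence

$$V+\omega^{-3}\le W\le V+9\omega^{-3}.\tag{14}$$

**Step 6.** Compare the chosen chain with the equally spaced straight chain. By (8), (13) and (14),

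$$\hat A^2\le\hat D^2\big(30\epsilon_{k_1}+L\hat D^2/2+9\omega^{-3}\big)\le L\hat D^4.\tag{15}$$

Since $\Gamma\ge\bar n\omega^{-3}$, we have $Q\le n^{-1/2+o(1)}$. With $\Delta=f(\hat x_+)-f(\hat x_-)$, it follows that

$$|\mu-\Delta|\le LQ/2\le n^{-1/2+o(1)}\le\epsilon_{k_2}.\tag{16}$$

On the segment $[y_j,y_{j+1}]$ we have $V\le V(y_j)+L\sqrt Q\le W(y_j)$. The Cauchy–Schwarz inequality therefore gives

$$\hat A\ge\sum_j\sqrt{W(y_j)}\,\|y_{j+1}-y_j\|\ge A_f(\hat x_+,\hat x_-).\tag{17}$$

**Step 7.** The value queries cost at most $30m\epsilon_{k_1}$. There are at most $1+(\tau-s)_+\sigma^2Q/\lambda^2$ sweeps, each costing at most $\Gamma\le3\ell\bar n$. Use $\sigma^2Q\Gamma=n\lambda^3$, (13) and (16). The regret of this step, including commitment, is at most

$$\Big[n\lambda(\tau-s)_++n|\mu|\,\mathbf 1\{\text{guess}\ne\operatorname{sgn}\mu\}\Big]+30m\epsilon_{k_1}+3\ell\bar n+4n\epsilon_{k_2}.$$

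By (6), the last three terms contribute at most $\ell^Cn^{1/3}/\omega=o(n^{1/3})$ in expectation.

Condition on $f$ and on Steps 1–6. If the difference of the value averages had mean $\mu$, the embedded path would be Brownian with drift $\mu/\lambda$. The bracket would then have expectation $n\lambda\psi(s,\mu/\lambda)$.

The true mean is $\Delta$. By (16), the two laws differ in total variation by at most $|\mu-\Delta|\sqrt m/\sigma\le n^{-1/6+o(1)}$. The bracket is at most $n^{2/3+o(1)}$, by Claim 3(b), (13), (15) and (16). After multiplication by $\mathbb P(\mathcal E)$, the discrepancy is at most $n^{1/6+o(1)}$. □

### B.4 Proof of Lemma 5

Put $\bar\lambda=(\sigma^2L\hat D^4/n)^{1/3}$, so that $\lambda\le\bar\lambda$ by (15). Claim 3(b) gives

$$H_n\le C_\eta\,n^{1/3}\bar\lambda\,(1+|\mu|/\bar\lambda)^{-3/2}.\tag{18}$$

Since $\hat D\ge1/(2\omega)$, we have $\bar\lambda\ge4\epsilon_{k_2}$. By (13) and (16), both $\hat x_\pm$ lie in $S(|\mu|+\bar\lambda)$.

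Partition $\mathcal E$ according to the integers $p,q,j\ge0$ for which

$$2^p\le L<2^{p+1},\qquad2^{-q-1}<\hat D/\sqrt d\le2^{-q},\qquad2^j\le1+|\mu|/\bar\lambda<2^{j+1}.$$

On such a part, $n^{1/3}\bar\lambda\le C2^{(p-4q)/3}$. Lemma 2(a) bounds the probability of the part by

$$C\,2^{-p}\cdot2^jn^{-1/3}2^{(p-4q)/3}\cdot4^q.$$

By (18), its contribution to $n^{1/3}\mathbb E[H_n]$ is at most $C_\eta2^{-p/3-2q/3-j/2}$. This is summable, uniformly in $n$. Any fixed finite collection of parts lies in $\mathcal E_M$ once $M$ is large, independently of $n$. Both assertions follow. □

### B.5 Proof of Lemma 6

On $\mathcal E_M$, we have $V(x_\pm)\le V(\hat x_\pm)\le2Mn^{-1/3}\le\epsilon_{k_1}/2$. Thus (12) applies to both signs. Order $x_\pm$ as $(x',x'')$ by decreasing height. These points are critical, and

$$f(x')=\max f,\qquad\|x'-x''\|\ge\frac1{2M},\qquad\big||\mu|-(f(x')-f(x''))\big|\le4\epsilon_{k_2}.\tag{19}$$

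Let $F_n(a,b,g)$ be the expectation of $H_n\mathbf 1_{\mathcal E_M}\mathbf 1\{(x',x'')=(a,b)\}$ when the algorithm is run on the fixed objective $g$. Apply (4) with $u=vn^{-1/3}$, and write $f_n=g_{ab}+vn^{-1/3}e_{ab}$. This gives

$$n^{1/3}\mathbb E[H_n;\mathcal E_M]=\iint\!\int_0^{2M}p_{ab}(vn^{-1/3})\,\mathbb E\big[J_{ab}(f_n)F_n(a,b,f_n)\big]\,dv\,\pi(da)\pi(db).$$

The product $p_{ab}J_{ab}F_n$ is uniformly bounded, by Claim 1, (18), (19) and the restriction $L\le M$. The underlying measure is finite, so the reverse Fatou lemma applies.

Fix $a,b,v$ and a realization $g$ of $g_{ab}$. If $g(a)<\max g$ or $J_{ab}(g)=0$, the integrand tends to zero. Otherwise, by Claim 2, we may assume that the tie is regular. Write $A=A_g(a,b)$. Uniformly over the outcomes counted by $F_n$, the chain's endpoints tend to $a$ and $b$, and $W\to V_g$ in the supremum norm. We show that $\hat A\to A$, also uniformly.

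*Lower bound on $\hat A$.* Take $\phi$ from (7), with an arbitrary tolerance $\zeta\in(0,1)$ in place of $\eta$. Its gradient vanishes near $a,b$, so $(1-\zeta)A\|\nabla\phi\|\le\sqrt{V_{f_n}}$ for large $n$. Integrating along paths and using (17) gives $\hat A\ge(1-\zeta)A$.

*Upper bound on $\hat A$.* Take any Lipschitz path $\gamma$ joining $a$ and $b$. Reparametrize it on $[0,1]$ with speed proportional to $\sqrt{V_g(\gamma)+\zeta}$. Then

$$\int\|\gamma'\|^2\cdot\int\big(V_g(\gamma)+\zeta\big)=\Big(\int\sqrt{V_g(\gamma)+\zeta}\,\|\gamma'\|\Big)^2.$$

Add a vanishing affine correction so that its endpoints become $\hat x_\pm$, and project onto the cube. Sampling at the times $j/\bar n$ gives an admissible chain with

$$\bar nQ\le\int\|\gamma'\|^2+o(1),\qquad\Gamma/\bar n\to\int V_g(\gamma).$$

Letting $\zeta\to0$ and optimizing over $\gamma$ gives $\limsup\hat A\le A$.

Consequently $n^{1/3}\lambda\to\lambda_0:=(\sigma A)^{2/3}$ and $s\to s_0:=\beta\lambda_0^2/(4\sigma^2)$. By (19), $n^{1/3}|\mu|\to v$. Since $\psi$ is continuous and even,

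$$\limsup_nF_n(a,b,f_n)\le\lambda_0\,\psi(s_0,v/\lambda_0).$$

The integral of the right side over $v>0$ is at most

$$\tfrac12\lambda_0^2\big(\kappa(s_0)+\eta\big)=\tfrac12\Phi_\beta(A)+\tfrac\eta2(\sigma A)^{4/3}.$$

Integrating against $\nu$ proves the lemma. □

## C Proof of Claim 3

**A screening test.** Put $t_j=8^{-j}$ and fix $j_0\ge1$. By the Borel–Cantelli lemma, $|X_{t_j}|\ge2^{-j}$ holds for only finitely many $j$. Stop at the earliest such time with $j\ge j_0$ and guess the sign of $X$. If there is no such time, stop at $t_{j_0}$ without a decision. Call this stopping time $\tau_1$.

The probability of a wrong decision at $t_j$ is at most

$$\exp\big(-2^{j-1}-|\theta|2^{-j}\big)\le\exp\big(-2^{j-2}-\sqrt{|\theta|}\big).$$

For $|\theta|\ge2\cdot4^j$, we also have

$$\mathbb P_\theta(|X_{t_j}|<2^{-j})\le e^{-\theta^2t_j/8}.\tag{20}$$

When $|\theta|\ge2\cdot4^{j_0}$, apply (20) with the largest admissible $j$, for which $t_j\asymp|\theta|^{-3/2}$. Otherwise use $\tau_1\le8^{-j_0}$. In both cases,

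$$\mathbb E_\theta\tau_1\le\min\big(8^{-j_0},\ C(1+|\theta|)^{-3/2}\big).$$

The risk from screening time and wrong screening decisions is therefore at most $C(1+|\theta|)^{-3/2}$, and its integral tends to zero as $j_0\to\infty$. By (20), the probability of no decision has a Gaussian tail in $\theta$. Guessing arbitrarily in that case shows that $\kappa(0)<\infty$.

**The tests $\mathsf T_s$.** Given $\zeta\in(0,1)$, fix $j_0$ so that the integrated screening risk is at most $\zeta$. Take $M$ large. At each $s_i=i\zeta/M$, choose a test within $\zeta$ of optimal for $\kappa_M(s_i)$, and force it to stop by time $s_i+M^2$. By Markov's inequality, this adds at most $(\kappa(0)+1)/M\le\zeta$ to its integrated risk on $[-M,M]$.

For $s\in[s_i,s_{i+1}]$, mix the two adjacent tests with weights linear in $s$. Both $\kappa_M$ and the integrated risk of a fixed test on $[-M,M]$ are $2M$-Lipschitz in $s$. The mixture thus has integrated risk at most $\kappa_M(s)+6\zeta$ on $[-M,M]$.

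Let $\mathsf T_s$ run the screening test and, if that makes no decision, run the mixture on the subsequent increments. The mixture's risk is at most $M^2+1+|\theta|$. By (20), its contribution from $|\theta|>M$ is at most $\zeta$ for large $M$. Hence, for all large $M$ and all $s$,

$$\kappa_M(s)\le\kappa(s)\le\int\psi(s,\theta)\,d\theta\le\kappa_M(s)+8\zeta.$$

This proves uniform convergence, the continuity of $\kappa$, and the integral bound in (b) with $\zeta=\eta/8$. The envelope and the bound on $(\tau-s)_+$ follow from the construction. The component tests have bounded stopping times, and the law of $X$ on a bounded interval is continuous in $\theta$ in total variation. So $\psi$ is jointly continuous. A random sign flip of the path and the guess makes it even.

**Bounds on $\kappa$.** Stopping at time $s$ and guessing $\operatorname{sgn}X_s$ gives $\kappa(s)\le1/(2s)$.

For any test and $\theta,t>0$, apply Pinsker's inequality to the event $\{\tau\le t,\ \text{guess}=+\}$ under the drifts $\pm\theta$. This gives

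$$\mathrm{err}(\theta)+\mathrm{err}(-\theta)+\mathbb P_\theta(\tau>t)\ge1-\theta\sqrt t.\tag{21}$$

With $t=s+1$ and $\theta\le1$, we obtain $\psi_s(\theta)+\psi_s(-\theta)\ge\theta(1-\theta\sqrt t)$. Thus $\kappa(s)>0$.

Finally, let $s>0$, $M=4(\kappa(0)+1)$ and $t=\min\big(s,(4M+4)^{-2}\big)$. Any test with $\int\psi_0\le\kappa(0)+1$ satisfies

$$\int_M^{M+1}\big(\mathrm{err}(\theta)+\mathrm{err}(-\theta)\big)\,d\theta\le\tfrac14.$$

By (21), $\int_M^{M+1}\mathbb P_\theta(\tau>t)\,d\theta\ge\frac12$. Since $\psi_0-\psi_s\ge t\,\mathbb P_\theta(\tau>t)$, we conclude that $\kappa(s)\le\kappa(0)-t/2$. □
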